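# The Minimax Cost of Protecting Time Stamps in Federated Causal Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated survival analysis is motivated by the need to keep event times confidential. We determine how much efficiency this costs when estimating a target-site survival probability, assuming finitely many covariate values, smooth hazards, and event hazards shared across sites. The criterion is local asymptotic minimax risk, with the worst case also taken over all increasing changes of the time scale. In that worst case, an interactive protocol on $n$ records that is $(\varepsilon,\delta)$-differentially private for time stamps does no better than an analysis of within-site ranks, up to an error $n\delta$. This holds for every finite $\varepsilon$. We compute the efficiency bound for ranks and approach it with one private number per site. When $\sqrt n\,\varepsilon\to\infty$, the minimax risk tends to the rank bound if $n\delta\to0$ and to the pooled-data bound if $n\delta\to\infty$. A trusted curator attains the pooled bound with $\delta=0$. With no covariates and one shared treatment arm, the rank bound equals the oracle variance of the federated estimator of Liu et al. (2026a), which is therefore unimprovable in this sense. In general, the rank bound can be arbitrarily smaller than their variance, or arbitrarily larger than the pooled bound. The cost disappears when the time scale is known.

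## 1 Introduction

A pooled survival analysis weights each site by its share of the risk set, and these shares change during follow-up. Using them requires the sites to line up their records in time. Event times, however, are among the data that sites are least able to release. Liu et al. (2026a) respond with a federated estimator that, for a given horizon and treatment, assigns one weight to each site. They prove that it improves on the target-only estimator and leave more efficient weighting as an open problem.

We ask how far any protocol can improve on this estimator while protecting time stamps. We allow any number of rounds and messages of any size, and we tell the analyst that all sources are valid. We also require the guarantee to hold on every time scale. Changing the time scale leaves the estimand, the identifying assumptions, the positivity constants and the oracle variance of Liu et al. unchanged.

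**Related work.** The estimator of Liu et al. (2026a) extends that of Han et al. (2025) to censored outcomes. Liu et al. (2026b) give the efficiency bound for pooled data, and Li & Luedtke (2023) develop the general theory of such bounds. These papers impose no formal privacy constraint. With a trusted curator, differential privacy often has no first-order cost (Smith, 2011). Hung & Yu (2026) study private tests for survival data.

Two lines of work in privacy are closest to ours. First, even a curator cannot privately release an interior point of a sample from an infinite ordered set (Bun et al., 2015). Alon et al. (2019) used Ramsey's theorem to prove a related bound for learning thresholds; see also Dharangutte & Sanyal (2026). These results do not settle our question, since a curator can be efficient without releasing any time point. Second, two private parties can be weaker than a curator (McGregor et al., 2010). For a two-party threshold problem on $m$ points, Haghifam et al. (2026) prove an $\Omega(\log\log m/\varepsilon)$ lower bound under arbitrary interaction. Our reduction applies to every output of a multi-site protocol, tolerates $\delta=o(1/n)$, and leads to an exact variance.

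The proof borrows Ramsey homogenization from Alon et al. (2019). It also uses the classical fact that Hilbert's inequality prevents an order relation from being written as an inner product of bounded vectors (Kwapień & Pełczyński, 1970). The link between ranks and nuisance transformations is likewise classical (Hallin & Werker, 2003).

**Contributions.** We prove that, on a suitably chosen time scale, a private protocol cannot use the way different sites' records interleave (Theorem 2.4). We derive the efficiency bound for within-site ranks (Theorem 2.6), which to our knowledge is new. Together these give the exact private minimax risk on both sides of the threshold $\delta\asymp1/n$ (Theorem 2.7). Corollary 2.8 shows that covariate and treatment shifts alone cost nothing relative to pooling, whereas a censoring shift can.

## 2 Methodology

### 2.1 Problem setup and target estimand

**Observed data.** There are $K\ge2$ independent sites, and site $0$ is the target. Site $k$ holds $n_k$ i.i.d. records, with $n=\sum_kn_k$ and $n_k/n\to q_k>0$. Follow-up ends at the horizon of interest, which we scale to $1$.

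A record is $(X,A,Y,\Delta)$. The covariate $X$ takes finitely many values, the treatment $A$ is binary, $Y=\min(T,C,1)$, and $\Delta=\mathbb I\{T\le\min(C,1)\}$. Within each site, $T$ and $C$ are independent given $(X,A)$. When $Y<1$ we call $Y$ a *time stamp*. A *cell* is a value $c$ of $(X,A)$.

**Target estimand.** Fix a treatment $a$. At the target site, let $p_x$ be the probability of $X=x$, and let $S_x$ be the probability of $T>1$ in cell $(x,a)$. We estimate
$$\theta=\sum_xp_xS_x .$$
Under unconfoundedness, this is the target-site survival probability under treatment $a$.

**Assumption 2.1** (Shared hazards). There is a known set $\mathcal S$ of cells, containing every $(x,a)$, such that the event hazard $\lambda_c$ in each $c\in\mathcal S$ is the same at all sites.

Everything else may differ across sites. Taking all cells to be shared gives the common conditional outcome distribution assumption of Liu et al. (2026a). Taking only arm $a$ gives its treatment-specific version.

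**Assumption 2.2** (Reference distribution). The reference distribution $P$ satisfies Assumption 2.1 and gives every cell positive probability at every site. Its event and censoring hazards are continuously differentiable on $[0,1]$, and $\lambda_c>0$ for $c\in\mathcal S$.

Fix $\rho_n\to0$ with $\sqrt n\rho_n\to\infty$. Let $\mathcal N_n$ be the set of distributions satisfying Assumption 2.1 whose cell probabilities and continuous hazards are uniformly within $\rho_n$ of those of $P$.

### 2.2 Benchmark variances

All quantities in this subsection are evaluated at $P$, and sums over $c$ run over $\mathcal S$. Put $\gamma_c=p_xS_x$ for $c=(x,a)$ and $\gamma_c=0$ for other shared cells. With $P^k$ the law of a record at site $k$, define
$$r_c^k(u)=q_kP^k\{(X,A)=c,\ Y\ge u\},\qquad r_c=\sum_kr_c^k,\qquad \sigma^2=\frac1{q_0}\sum_xp_x(S_x-\theta)^2 .$$

A *weighting* is an array of square-integrable functions $w_c^k$ on $[0,1]$ with $\sum_kw_c^k(u)=\gamma_c$. It describes an estimator that puts weight $w_c^k(u)$ on the hazard increment at time $u$ in cell $c$ of site $k$. The associated variance is
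$$V(w)=\sigma^2+\sum_{k,c}\int_0^1\frac{w_c^k(u)^2\lambda_c(u)}{r_c^k(u)}\,du. \tag{1}$$

Write $v_k=\sum_c\gamma_c^2\int_0^1\lambda_c/r_c^k$. Three choices of $w$ serve as benchmarks.

- Using only the target gives $V_{\rm tgt}=\sigma^2+v_0$.
- The best scalar weights, $w^k_c=\eta_k\gamma_c$, give $V_{\rm fed}=\sigma^2+(\sum_kv_k^{-1})^{-1}$. This is the minimum of equation (7) of Liu et al. (2026a) when all sources are valid.
- The unique unrestricted minimizer, $w_c^k=\gamma_cr_c^k/r_c$, gives the pooled bound $V_{\rm pool}=\sigma^2+\sum_c\gamma_c^2\int_0^1\lambda_c/r_c$.

### 2.3 Privacy and the time scale

**Protocols.** Sites take turns posting messages for any finite number of rounds. A message may depend on the sender's data, its private random numbers, earlier messages and public random numbers. Messages take values in arbitrary standard Borel spaces. The transcript $\Pi$ contains all messages and the public random numbers. The final estimator may use $\Pi$ together with the target's raw data, and it need not itself be private.

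**Definition 2.3** (Privacy). A protocol is $(\varepsilon,\delta)$-*record-private* if
$$\Pr(\Pi\in E\mid d)\le e^\varepsilon\Pr(\Pi\in E\mid d')+\delta$$
for every event $E$ and all data sets $d,d'$ that differ in one record. It is $(\varepsilon,\delta)$-*time-private* if this is required only when $d,d'$ differ in the value of one time stamp.

Our lower bounds assume only time privacy. Our protocols satisfy record privacy.

**Clocks.** A *clock* is an increasing homeomorphism $g$ of $[0,1]$. Let $Q^g$ be the distribution obtained from $Q$ by applying $g$ to the event and censoring times in $[0,1]$ at every site. Then $Q^g$ has the same estimand as $Q$, and shared cells still have a common event-time distribution. For either notion of privacy, define
$$\mathcal R_n(\varepsilon,\delta)=\inf\ \sup_{Q\in\mathcal N_n}\ \sup_g\ n\,\mathbb E_{Q^g}\{\hat\theta-\theta(Q)\}^2,$$
where the infimum is over all $(\varepsilon,\delta)$-private protocols and their estimators.

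### 2.4 Federated estimation without time stamps

#### 2.4.1 Reduction to ranks

The *within-site ranks* consist of all records with their time stamps deleted, together with the order of the stamps inside each site. They contain no comparison between stamps at different sites.

**Theorem 2.4** (Reduction to ranks). *Fix the sample sizes and an $(\varepsilon,\delta)$-time-private protocol with $\varepsilon<\infty$. Let $W$ be a possibly randomized function of the transcript and the target's data that takes finitely many values, and let $\eta>0$. There exist a randomized function $W^*$ of the within-site ranks and clocks $g_1,g_2,\dots$ such that*
$$\limsup_{M\to\infty}\ d_{\rm TV}\big\{\mathrm{Law}_{Q^{g_M}}(W),\ \mathrm{Law}_Q(W^*)\big\}\le n\delta+\eta$$
*for every distribution $Q$ whose time stamps are absolutely continuous.*

The proof is in Appendix A.1. The bound does not involve $\varepsilon$.

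#### 2.4.2 Aggregation across sites

Ranks carry more information than the survival estimates at the horizon. The vector $\Lambda(u)=(\Lambda_c(u))_{c\in\mathcal S}$ of cumulative hazards traces the same curve at every site. A site can estimate this curve from its ranks, although it cannot report the speed at which the curve is traversed. Sites can therefore compare their estimates in directions orthogonal to the tangent $\lambda(u)=(\lambda_c(u))_{c\in\mathcal S}$.

**Definition 2.5** (Self-financing weights). A square-integrable function $w:[0,1]\to\mathbb R^{\mathcal S}$ is *self-financing* if
$$\sum_c\int_0^1w_c(u)\,(\lambda_ch)'(u)\,du=0\quad\text{for all }h\in C^1[0,1]\text{ with }h(0)=h(1)=0 .$$
Let $V_{\rm rank}$ be the minimum of $V(w)$ over weightings in which every site's vector $w^k$ is self-financing.

**Interpretation.** For differentiable weights the condition reads
$$\sum_c\lambda_c(u)\,w_c'(u)=0 .$$
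A site may move weight between cells during follow-up, but only at exchange rates given by the current hazards. The name comes from the same condition in portfolio theory. Constant weights are self-financing, so
$$V_{\rm pool}\le V_{\rm rank}\le V_{\rm fed}<V_{\rm tgt}.$$

---

**Algorithm 1** Private aggregation from ranks.

**Input:** Times $\tau_1,\dots,\tau_L\in(0,1)$, and levels $\ell_0=\infty$ and $\ell_j=\sum_c\Lambda_c(\tau_j)$. For each source $k$, vectors $b_{k0},\dots,b_{kL}\in\mathbb R^{\mathcal S}$ with $\langle b_{kj},\lambda(\tau_j)\rangle=0$ for $j\ge1$. The constant $\kappa=\frac12\min_{k,c}r_c^k(1)$. These inputs are computed from $P$.

1. Each site computes $\hat\Lambda_c^k(u)=\int_0^udN_c^k/\max(R_c^k,\kappa n)$, where $N_c^k$ counts events and $R_c^k$ counts records at risk.
2. It joins the successive values of the vector $\hat\Lambda^k$ by line segments. Let $U_j^k$ be the point of this curve whose coordinates sum to $\ell_j$, or the endpoint if there is none.
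3. Source $k$ computes $-\sum_j\langle b_{kj},U_j^k\rangle$. With $\hat p$ its empirical covariate distribution, the target computes
$$\sum_x\hat p_x\exp\{-\hat\Lambda^0_{(x,a)}(1)\}+\sum_{k\ge1}\sum_j\langle b_{kj},U_j^0\rangle .$$
4. Each site posts its number plus Laplace noise of scale $C_0/(n\varepsilon)$, where $C_0/n$ bounds the effect of one record (Appendix A.3).

**Return:** The sum of the $K$ posted numbers.

---

#### 2.4.3 Theoretical properties

**Theorem 2.6** (Efficiency bound for ranks). *Under Assumptions 2.1 and 2.2, the infimum of $\sup_{Q\in\mathcal N_n}n\,\mathbb E_Q\{\hat\theta-\theta(Q)\}^2$ over randomized functions $\hat\theta$ of the within-site ranks tends to $V_{\rm rank}$.*

**Theorem 2.7** (Private minimax risk). *Let Assumptions 2.1 and 2.2 hold, with $\varepsilon_n<\infty$ and $\sqrt n\,\varepsilon_n\to\infty$. The following hold under either notion of privacy.*

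*(a) If $n\delta_n\to0$, then $\mathcal R_n(\varepsilon_n,\delta_n)\to V_{\rm rank}$.*

*(b) If $n\delta_n\to\infty$, then $\mathcal R_n(\varepsilon_n,\delta_n)\to V_{\rm pool}$.*

*(c) With $\delta_n=0$, the minimax risk tends to $V_{\rm pool}$ if a trusted curator holds all the data and releases a private estimate. It also tends to $V_{\rm pool}$ for federated protocols if the clock is known, that is, if the supremum over $g$ is dropped.*

The proofs are in Appendices A.2 and A.3. The protocol for part (b) publishes the exact time stamps of a few randomly chosen patients. The usual requirement $\delta=o(1/n)$ is meant to exclude this kind of disclosure. Part (a) shows that no amount of interaction can replace it.

**Corollary 2.8** (When each benchmark is attained). *Let Assumptions 2.1 and 2.2 hold.*

*(i) If there is only one shared cell, then $V_{\rm rank}=V_{\rm fed}$.*

*(ii) $V_{\rm rank}=V_{\rm pool}$ if and only if $\sum_c\gamma_c\lambda_c(u)(r_c^k/r_c)'(u)=0$ for all $k$ and $u$. This holds if the censoring hazards in arm $a$ agree across sites. For $K=2$, it fails if the source's censoring hazard is at least the target's throughout arm $a$, and larger somewhere.*

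*(iii) Suppose $K=2$ and the hazards are proportional, $\lambda_c=\alpha_c\lambda_*$. Put $m(u)=\sum_c\alpha_c\gamma_cr_c^1(u)/r_c(u)$. Then*
$$V_{\rm rank}-V_{\rm pool}=\min_{\bar m\in\mathbb R}\int_0^1\frac{\{m(u)-\bar m\}^2\,\lambda_*(u)}{\sum_c\alpha_cr_c^0(u)r_c^1(u)/r_c(u)}\,du .$$

The proof is in Appendix A.4.

## 3 Examples

All three examples have $K=2$.

**Censoring shift can remove almost all of the gain.** Take no covariates, one shared arm with $\lambda=1$, treatment probability $1/2$, and $q_1=Nq_0$. The target has no censoring. The source's censoring survival function equals $1$ on $[0,1-1/N]$ and falls smoothly to $N^{-3}$ by time $1-1/(2N)$.

With $B=2\gamma^2/q_0$, formula (1) gives $v_0=B(e-1)$, $v_1\ge BN/2$ and $V_{\rm pool}\le B(2e-1)/N$. By Corollary 2.8(i),
$$V_{\rm rank}/V_{\rm tgt}\ge1-4/N,\qquad V_{\rm pool}/V_{\rm tgt}\le3/N .$$
A curator removes almost all of the variance. In the regime of Theorem 2.7(a), a federated protocol removes almost none.

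**Scalar weights can be improved without limit.** Take two equally likely covariate values with the same hazard, equal site sizes and no censoring. Let the probabilities of treatment $a$ in the two strata be $(1/2,\xi/2)$ at the target and $(\xi/2,1/2)$ at the source. Corollary 2.8(ii) gives $V_{\rm rank}=V_{\rm pool}$, and (1) gives
$$V_{\rm fed}/V_{\rm rank}=(1+\xi)^2/(4\xi).$$
This ratio is unbounded as $\xi\to0$.

**The other arm can act as a clock.** Take no covariates and treatment probability $1/2$. Suppose that at $P$ the two arms have the same event hazard and, within each site, the same censoring hazard. If only arm $a$ is shared, the bound is $V_{\rm fed}$. Sharing the other arm leaves $V_{\rm pool}$ and $m$ unchanged, but doubles the denominator in Corollary 2.8(iii). The bound becomes $(V_{\rm fed}+V_{\rm pool})/2$. The second arm is useless for $\theta$ in a pooled analysis, yet it recovers half of the loss from privacy.

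## 4 Discussion

When time stamps are protected with $\delta=o(1/n)$ and nothing is assumed about the time scale, the variance of Liu et al. (2026a) can be lowered to $V_{\rm rank}$ and no further. With a single shared cell, their scalar weights are already optimal. With several, the available improvement comes from weights that depend on the cell and change over time in a self-financing way.

**Limitations and future directions.** Theorem 2.7(a) is a worst-case statement. Its clocks come from Ramsey's theorem and can be extremely uneven. It does not show a loss at a fixed distribution, or for times recorded on a fixed grid of days. It shows that a uniform guarantee below $V_{\rm rank}$ must use some restriction on the time scale. Theorem 2.6 has no such caveat and applies directly when sites replace dates by ranks.

The upper bounds assume that the shared cells are known, and they are tuned to $P$, as is usual in local minimax theory. The privacy lower bound does not cover cryptographic protocols or trusted aggregators. Continuous covariates and the boundary case $n\delta\to d\in(0,\infty)$ remain open.

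## A Technical proofs

We use the following standard results.

- **Ramsey's theorem.** If the $n$-element subsets of the positive integers are colored with finitely many colors, some infinite set has all its $n$-element subsets of one color.
- **Hilbert's inequality** (Montgomery & Vaughan, 1974). For real vectors $f,f'$, we have $|\sum_{i\ne j}f_if'_j/(j-i)|\le\pi\|f\|_2\|f'\|_2$.
- **The van Trees inequality** (Gill & Levit, 1995). Consider a smooth one-parameter model with Fisher information $I(s)$, and the prior proportional to $\cos^2\{\pi s/(2B)\}$ on $[-B,B]$. Every randomized estimator of $\theta(s)$ has Bayes squared error at least $\{\mathbb E\theta'(s)\}^2/\{\mathbb EI(s)+\pi^2/B^2\}$.
- **Privacy mechanisms** (Dwork & Roth, 2014). If one record changes a statistic by at most $d$, adding Laplace noise of scale $d/\varepsilon$ makes it $(\varepsilon,0)$-private. Privacy parameters add under adaptive composition.

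### A.1 Proof of Theorem 2.4

**Step 1: coded inputs.** For $i\ge0$, let
$$I_i=\Big[1-\frac1{2i+2},\ 1-\frac1{2i+3}\Big].$$
These are disjoint, increasing subintervals of $(0,1)$. A *coded input* $x_k$ for site $k$ is a list of $n_k$ records in which each time stamp is replaced by an index $i\ge0$. The site decodes each index by an independent uniform draw from $I_i$ and then runs the protocol. There are countably many coded inputs. Averaging over the draws shows that the privacy inequality holds for coded inputs that differ in one index.

Give $x=(x_0,\dots,x_{K-1})$ a product prior with full support. The sites' states, which consist of coded input, decoded data and private random numbers, are then independent. They remain conditionally independent given $\Pi$. This follows by induction over rounds, since each message depends only on the earlier transcript and one site's state.

Let $\mu$ be the marginal law of $\Pi$. Bayes' rule gives
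$$\Pr\nolimits_x(\Pi\in dz,\ W=y)=\phi_y(x_0,z)\prod_ka_k(x_k,z)\,\mu(dz), \tag{2}$$
where $a_k(x_k,z)=\Pr(x_k\mid\Pi=z)/\Pr(x_k)$ and $\phi_y(x_0,z)=\Pr(W=y\mid x_0,\Pi=z)$.

**Step 2: removing $\delta$.** For a stamped record $o$ at site $k$, let $x_k^{o}$ be $x_k$ with the index of $o$ replaced by $0$. Define
$$\tilde a_k(x_k,z)=\min\Big\{a_k(x_k,z),\ e^\varepsilon\min_oa_k(x_k^{o},z)\Big\},$$
where an empty minimum is infinite. Let $\tilde P_x$ be the measure (2) with every $a_k$ replaced by $\tilde a_k$. Then $\tilde P_x\le\Pr_x$, and
$$\prod_ka_k-\prod_k\tilde a_k\le\sum_k\sum_o\{a_k(x_k)-e^\varepsilon a_k(x_k^o)\}_+\prod_{l\ne k}a_l(x_l).$$
By privacy, each term on the right has $\mu$-integral at most $\delta$. Hence $\tilde P_x$ has mass at least $1-n\delta$. The trimmed measure is still a product over sites, so we pay this loss only once.

**Step 3: homogenization.** A *pattern* $\omega$ consists of all records with stamps deleted, together with a total order on the stamped records of all sites. There are finitely many patterns.

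Fix $\eta_0>0$. For an $n$-element set $F$ of positive integers, let $x(\omega,F)$ assign the smallest elements of $F$ to the stamped records, in the order $\omega$. Color $F$ by the list of integers $\lfloor\tilde P_{x(\omega,F)}(W=y)/\eta_0\rfloor$ over all $\omega$ and $y$.

Ramsey's theorem gives an infinite monochromatic set $H=\{h_1<h_2<\cdots\}$. Any subset of $H$ with at most $n$ elements can be extended upward to one with $n$ elements. So there are numbers $p(\omega,y)$ such that
$$|\tilde P_x(W=y)-p(\omega,y)|\le\eta_0 \tag{3}$$
whenever $x$ has pattern $\omega$ and distinct indices in $H$.

**Step 4: exchanging two neighbors.** Suppose $\omega'$ is obtained from $\omega$ by exchanging two adjacent records $o$ and $o'$ that belong to different sites $k$ and $l$, with $o$ first in $\omega$. We claim that
$$|p(\omega,y)-p(\omega',y)|\le2\eta_0. \tag{4}$$

Fix $N\ge3$. Place all other stamped records in $H$ in their given order, leaving $N$ consecutive elements of $H$ free at the position of $o$ and $o'$. Let $m_{ij}$ be $\tilde P_x(W=y)$ when $o$ takes the $i$th free element and $o'$ takes the $j$th. The pattern is $\omega$ if $i<j$ and $\omega'$ if $i>j$.

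Let $\nu$ be the law of $\Pi$ when both $o$ and $o'$ have index $0$. By the definition of $\tilde a$, the ratio $\tilde a_k(x_k)/a_k(x_k^o)$ is at most $e^\varepsilon$, and its denominator does not depend on $i$. Here $0/0=0$. The same holds for site $l$ and $j$. The ratios $\tilde a/a$ of the other sites, and $\phi_y$, lie in $[0,1]$, and none depends on both $i$ and $j$. Therefore
$$m_{ij}=\int f_i(z)f'_j(z)\,\nu(dz)\qquad\text{with }0\le f_i,f'_j\le e^\varepsilon .$$

Applying Hilbert's inequality at each $z$ gives
$$\Big|\sum_{i<j}\frac{m_{ij}-m_{ji}}{j-i}\Big|\le\pi Ne^{2\varepsilon}.$$
By (3), each numerator is within $2\eta_0$ of $p(\omega,y)-p(\omega',y)$. Also, $\sum_{i<j}(j-i)^{-1}\ge N(\log N-1)$. Thus
$$|p(\omega,y)-p(\omega',y)|\le2\eta_0+\frac{\pi e^{2\varepsilon}}{\log N-1}.$$
Letting $N\to\infty$ proves (4).

**Step 5: the rank statistic.** Two patterns with the same within-site ranks are connected by at most $n^2$ exchanges of this kind. To see this, sort one order into the other by adjacent exchanges of inverted pairs. No pair from the same site is inverted.

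Let $x,x'$ have the same within-site ranks, each with distinct indices in $H$. Let $J$ be the number of values of $W$. Step 2, (3) and (4) show that the laws of $W$ under $x$ and $x'$ are within total variation distance
$$n\delta+J(2n^2+2)\eta_0 .$$
Choose $\eta_0$ so that the second term is at most $\eta$. For each value of the within-site ranks, fix one such input $x'$, and draw $W^*$ from the law of $W$ under $x'$.

**Step 6: the clocks.** For $M\ge2$, divide $(0,1)$ into $M$ equal bins. Let $B_j$ be the central closed subinterval of the $j$th bin with relative length $1-1/M$. Let $g_M$ be a piecewise linear clock that maps $B_j$ affinely onto $I_{h_j}$ for each $j\le M$.

Draw data from $Q$, and replace each stamp in bin $j$ by an independent uniform draw from $B_j$. Bin averages of a density converge to it in $L^1$. Since $n$ is fixed, the replacement changes the law of the data by $o(1)$ in total variation as $M\to\infty$.

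After applying $g_M$, the modified data are a decoded input with indices in $H$. With probability tending to one, all stamps lie in different bins. The coded input then has distinct indices and the same within-site ranks as the original data. Step 5 completes the proof. ∎

### A.2 Lower bounds in Theorems 2.6 and 2.7

**A submodel.** Choose functions $\beta_c\in C^1[0,1]$, functions $h_k\in C^1[0,1]$ that vanish at $0$ and $1$, and numbers $e_x$ with $\sum_xp_xe_x=0$. For small $s$, the map $g_{k,s}(u)=u+sh_k(u)$ is a clock. Define $Q_s$ from $P$ by three changes.

1. Replace the target probabilities $p_x$ by $p_x(1+se_x)$, keeping the treatment probabilities.
2. Replace each shared hazard by $\lambda_c(1+s\beta_c)$ at every site.
3. At site $k$, replace every other cumulative hazard $\Gamma$ by $\Gamma\circ g_{k,s}^{-1}$. This covers all censoring hazards and the unshared event hazards.

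The distribution $Q_s$ satisfies Assumption 2.1, and its hazards are uniformly within $O(|s|)$ of those of $P$. For fixed $B$ and large $n$, it therefore lies in $\mathcal N_n$ whenever $|s|\le B/\sqrt n$. The derivative of $\theta(Q_s)$ is continuous, and at zero it equals
$$\dot\theta=\sum_xp_xe_xS_x-\sum_c\gamma_c\int_0^1\beta_c\lambda_c .$$

**Information in the ranks.** Apply $g_{k,s}^{-1}$ to the times at site $k$, separately for each site. This does not change the within-site ranks. In the transformed model, the hazards in item 3 no longer depend on $s$. The event hazard in shared cell $c$ at site $k$ is
$$\lambda_c(g_{k,s}(u))\,\{1+s\beta_c(g_{k,s}(u))\}\,g_{k,s}'(u).$$
Its logarithmic derivative at $s=0$ is
$$\psi_c^k=\beta_c+(\lambda_ch_k)'/\lambda_c .$$

The score is the sum of a covariate score and orthogonal counting-process martingale integrals. The Fisher information of the transformed sample, divided by $n$, thus converges uniformly on $|s|\le B/\sqrt n$ to
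$$\mathcal I=q_0\sum_xp_xe_x^2+\sum_{k,c}\int_0^1(\psi_c^k)^2\lambda_cr_c^k .$$
A rank estimator has the same law in the original and transformed models. By the van Trees inequality, every sequence of rank estimators satisfies
$$\liminf_n\ \sup_{|s|\le B/\sqrt n}n\,\mathbb E_{Q_s}\{\hat\theta-\theta(Q_s)\}^2\ge\frac{\dot\theta^2}{\mathcal I+\pi^2/B^2}. \tag{5}$$

**The least favorable direction.** Give arrays of square-integrable functions the inner product
$$(w,\tilde w)=\sum_{k,c}\int_0^1w_c^k\tilde w_c^k\,\lambda_c/r_c^k .$$
Let $\mathcal D$ be the linear space of arrays $r\psi=(r_c^k\psi_c^k)$ as $\beta$ and $(h_k)$ vary. For any array $w$,
$$(w,r\psi)=\sum_c\int_0^1\beta_c\lambda_c\sum_kw_c^k+\sum_{k,c}\int_0^1w_c^k(\lambda_ch_k)'. \tag{6}$$
Hence $\mathcal D^\perp$ consists of the arrays with $\sum_kw^k=0$ and every $w^k$ self-financing. The weightings in Definition 2.5 form a translate of $\mathcal D^\perp$, which contains the target-only weighting. They have an element $w_*$ of minimum norm. It lies in the closure of $\mathcal D$, and $V_{\rm rank}=\sigma^2+(w_*,w_*)$.

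Take $e_x=(S_x-\theta)/q_0$. By (6),
$$\dot\theta=\sigma^2-(w_*,r\psi),\qquad\mathcal I=\sigma^2+(r\psi,r\psi).$$
As $r\psi\to-w_*$ within $\mathcal D$, both quantities tend to $V_{\rm rank}$. Letting $B\to\infty$ in (5) and then taking this limit proves the lower bound in Theorem 2.6.

If every $h_k=0$, no transformation is made, and (5) holds for all estimators based on the full data. The same projection argument then has no self-financing constraint and gives $V_{\rm pool}$. This proves the lower bounds in Theorem 2.7(b) and (c).

**Private protocols.** Fix the submodel and $B$. Take a time-private protocol whose estimator has worst-case normalized risk $\mathcal R$. The values $\theta(Q_s)$ for $|s|\le B/\sqrt n$ fill an interval of length $O(n^{-1/2})$. Project the estimator onto this interval, and round it to a finite grid in the interval with mesh at most $1/n$. Call the result $W$.

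The loss $n\{W-\theta(Q_s)\}^2$ is bounded by a constant $C_B$ that does not depend on $n$. Projection does not increase the loss, and rounding adds $O(n^{-1/2})$. The risk of $W$ is thus at most $\mathcal R+O(n^{-1/2})$ under every $Q_s^{g}$.

Apply Theorem 2.4 with $\eta=1/n$. It gives a single rank estimator $W^*$ such that, for every $|s|\le B/\sqrt n$,
$$n\,\mathbb E_{Q_s}\{W^*-\theta(Q_s)\}^2\le\mathcal R+C_B(n\delta_n+1/n)+O(n^{-1/2}).$$
If $n\delta_n\to0$, then (5) also bounds $\liminf_n\mathcal R_n(\varepsilon_n,\delta_n)$ from below. Optimizing as above gives $V_{\rm rank}$. The argument uses only that $\varepsilon_n$ is finite. ∎

### A.3 Upper bounds in Theorems 2.6 and 2.7

**Lemma A.1.** *Consider the constant functions and the functions $b\,\mathbb I(u\le\tau)$ with $\tau\in(0,1)$ and $\langle b,\lambda(\tau)\rangle=0$. Their span is dense in the self-financing functions in $L^2$.*

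*Proof.* Constants are self-financing. So are the step functions, because $\int_0^\tau\langle b,(\lambda h)'\rangle=\langle b,\lambda(\tau)\rangle h(\tau)=0$.

Suppose $f\in L^2$ is orthogonal to all these functions, and put $F(\tau)=\int_0^\tau f$. Then $F(0)=F(1)=0$, and $F(\tau)$ is parallel to $\lambda(\tau)$ for every $\tau$. Hence $F=\lambda h$ with $h=\langle F,\lambda\rangle/\langle\lambda,\lambda\rangle$. This $h$ is absolutely continuous, vanishes at both ends, and has $h'\in L^2$.

Approximate $h'$ in $L^2$ by continuous functions with zero integral. This shows that $f=(\lambda h)'$ is an $L^2$ limit of the test functions in Definition 2.5. So $f$ is orthogonal to every self-financing function, which proves the lemma. ∎

**Lemma A.2.** *Let $F,F'$ be right-continuous, coordinatewise nondecreasing paths starting at $0$, with $\sup_u\|F(u)-F'(u)\|_1\le d$. Let $U,U'$ be obtained from them as in step 2 of Algorithm 1, at the same level $\ell$. Then $\|U-U'\|_1\le3d$.*

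*Proof.* Insert an interval at each jump time of either path and interpolate both paths linearly on it. The resulting continuous paths, still denoted $F,F'$, remain within distance $d$.

Write $U=F(s)$ and $U'=F'(s')$. The coordinate sum of $U$ is the smaller of $\ell$ and the coordinate sum at the endpoint, and likewise for $U'$. These two sums differ by at most $d$. The coordinate sums of $F(s)$ and $F(s')$ therefore differ by at most $2d$. By monotonicity, $\|F(s)-F(s')\|_1\le2d$, and the claim follows. ∎

**Privacy of Algorithm 1.** Replacing one record changes each risk-set count by at most one. It also removes at most one event and adds at most one. Each $\hat\Lambda_c^k$ therefore changes uniformly by at most $2/(\kappa n)+n/(\kappa n)^2$.

By Lemma A.2, each number in step 3 changes by at most $C_0/n$, where $C_0$ depends only on the fixed inputs and the $q_k$. A record affects only its own site's message, so the protocol is $(\varepsilon_n,0)$-record-private. The noise contributes $O\{1/(n\varepsilon_n^2)\}=o(1)$ to the normalized risk.

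**Risk of Algorithm 1.** The numbers in step 3 are functions of the within-site ranks, so the risk does not depend on the clock. Take any sequence $Q_n\in\mathcal N_n$, with shared cumulative hazards $\Lambda_n$, and put $Z_n^k=\sqrt n(\hat\Lambda^k-\Lambda_n)$.

Except on an event of exponentially small probability, every risk set has size at least $\kappa n$ throughout $[0,1]$. Outside that event, each coordinate of $Z_n^k$ equals $\sqrt n$ times the integral of $1/\max(R_c^k,\kappa n)$ against the counting-process martingale. This integral is a martingale with jumps $O(n^{-1/2})$ and bounded predictable variation. On the exceptional event it differs from $Z^k_{n,c}$ by $O(\sqrt n)$. The Burkholder–Rosenthal inequality then gives
$$\sup_n\mathbb E\sup_u\|Z_n^k(u)\|_1^4<\infty. \tag{7}$$

Apply the martingale central limit theorem conditionally on the cell labels (Andersen et al., 1993, Theorem II.5.1). The coordinates $Z^k_{n,c}$ converge to independent continuous Gaussian martingales with variance functions $\int_0^u\lambda_c/r_c^k$. These limits are independent of the limit of the centered and scaled $\hat p$.

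For $j\ge1$, let $\tau_{jn}$ solve $\sum_c\Lambda_{n,c}(\tau_{jn})=\ell_j$, so that $\tau_{jn}\to\tau_j$. Let $\hat\tau$ be the first time at which $\sum_c\hat\Lambda_c^k$ reaches $\ell_j$. Because the shared hazards are bounded below, $\hat\tau-\tau_{jn}=O_p(n^{-1/2})$. There are almost surely no tied event times, so $U_j^k=\hat\Lambda^k(\hat\tau)+O_p(1/n)$.

Uniform convergence of the hazards and asymptotic equicontinuity of $Z_n^k$ give
$$\sqrt n\{U_j^k-\Lambda_n(\tau_{jn})\}=Z_n^k(\tau_j)+\lambda(\tau_j)\sqrt n(\hat\tau-\tau_{jn})+o_p(1).$$
The middle term is orthogonal to every $b_{lj}$, and $\Lambda_n(\tau_{jn})$ cancels in $U_j^k-U_j^0$. For $j=0$ we simply have $U_0^k=\hat\Lambda^k(1)$.

Define the weighting
$$w^k(u)=b_{k0}+\sum_{j\ge1}b_{kj}\mathbb I(u\le\tau_j)\quad(k\ge1),\qquad w^0=\gamma-\sum_{k\ge1}w^k. \tag{8}$$
With $p_n$ the target covariate distribution under $Q_n$, the delta method yields
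$$\sqrt n\{\hat\theta-\theta(Q_n)\}=\sqrt n\sum_x(\hat p_x-p_{n,x})S_x-\sum_k\int_0^1\langle w^k,dZ_n^k\rangle+o_p(1).$$
The right side converges in law to $N(0,V(w))$.

Lemma A.2 bounds the left side by a constant times the sum of $\sqrt n\|\hat p-p_n\|_1$, the suprema in (7), and the absolute scaled noise terms. Its square is therefore uniformly integrable. Since $Q_n$ was arbitrary, the worst-case normalized risk tends to $V(w)$.

By Lemma A.1, weightings of the form (8) bring $V(w)$ arbitrarily close to $V_{\rm rank}$. This proves the upper bound in Theorem 2.7(a). Omitting the noise proves it in Theorem 2.6.

**Known clock.** Replace $U_j^k$ by $\hat\Lambda^k(\tau_j)$ for $j\ge1$, and allow arbitrary vectors $b_{kj}$. The privacy bound and the expansion remain valid, because no hitting time is estimated. Step functions are dense in $L^2$, so $V(w)$ can be brought arbitrarily close to $V_{\rm pool}$.

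**The case $n\delta_n\to\infty$.** Fix $\tau_1,\dots,\tau_L$ and arbitrary vectors $b_{kj}$. Let $\zeta_j=P^0(Y\le\tau_j)$ and $t_n=\lceil L/\delta_n\rceil=o(n)$. For each $j$, the target posts a value $\tilde\tau_j$ chosen uniformly from its order statistics of $Y$ with ranks
$$\lfloor n_0\zeta_j\rfloor+1,\ \dots,\ \lfloor n_0\zeta_j\rfloor+t_n .$$
Replacing one record changes this multiset in at most one element. The $L$ independent choices are therefore $(0,L/t_n)$-private, and $L/t_n\le\delta_n$.

The sites then run the known-clock protocol with $\tilde\tau_j$ in place of $\tau_j$. By composition, the whole protocol is $(\varepsilon_n,\delta_n)$-record-private.

The posted times transform with the clock, so the estimator's risk does not depend on the clock. Under $Q_n$ we have $\tilde\tau_j\to\tau_j$ in probability, since $Y$ has a positive density on $(0,1)$ under $P^0$. Moreover,
$$\sqrt n\{\hat\Lambda^k(\tilde\tau_j)-\hat\Lambda^0(\tilde\tau_j)\}=Z_n^k(\tilde\tau_j)-Z_n^0(\tilde\tau_j).$$
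Asymptotic equicontinuity and (7) give the same limiting risk $V(w)$ as for a known clock. This proves part (b).

**Trusted curator.** Compute $\hat\Lambda_c$ as in step 1 from the combined records of all sites. Release $\sum_x\hat p_x\exp\{-\hat\Lambda_{(x,a)}(1)\}$ with Laplace noise. This statistic is invariant under clocks, and one record changes it by $O(1/n)$. The same martingale argument, with $r_c$ in place of $r_c^k$, gives limiting risk $V_{\rm pool}$. This completes part (c). ∎

### A.4 Proof of Corollary 2.8

(i) With one shared cell, $\langle b,\lambda(\tau)\rangle=0$ forces $b=0$. By Lemma A.1, every self-financing function is constant. Minimizing (1) over constant weights gives $V_{\rm fed}$.

(ii) The unrestricted minimizer $w_c^k=\gamma_cr_c^k/r_c$ is unique and continuously differentiable. So $V_{\rm rank}=V_{\rm pool}$ exactly when it is self-financing. Integration by parts turns this into the stated identity.

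In a shared cell, the event survival function cancels from $r_c^k/r_c$. Equal censoring hazards therefore make this ratio constant. For $K=2$, let $\nu_c^k$ denote the censoring hazards. Then
$$(r_c^1/r_c)'=(\nu_c^0-\nu_c^1)\,r_c^0r_c^1/r_c^2 .$$
Under the stated ordering, every term of the identity for $k=1$ is nonpositive, and one is negative at some time.

(iii) As $h$ varies, $(\lambda_*h)'$ ranges over all continuous functions with zero integral. Thus $w^1$ is self-financing exactly when $\sum_c\alpha_cw_c^1$ is almost everywhere a constant $\bar m$. In that case $w^0=\gamma-w^1$ is self-financing too.

Put $d_c=w_c^1-\gamma_cr_c^1/r_c$ and $\iota_c=r_c^0r_c^1/r_c$. Completing the square in (1) gives
$$V(w)-V_{\rm pool}=\int_0^1\lambda_*\sum_c\frac{\alpha_cd_c^2}{\iota_c},\qquad\text{subject to}\quad\sum_c\alpha_cd_c(u)=\bar m-m(u).$$
By the Cauchy–Schwarz inequality, the inner sum has minimum $\{\bar m-m(u)\}^2/\sum_c\alpha_c\iota_c$, attained when $d_c$ is proportional to $\iota_c$. Minimizing over $\bar m$ finishes the proof. ∎
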